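# FIXED CONDUCTANCES FILTER IN NEARLY DIAMETER MANY HOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph layer can fix one set of edge weights and apply a polynomial in the resulting walk, or it can change the weights from hop to hop. We ask how many hops the second option saves when the task is to keep a community's mean and suppress its fluctuations. The standard guarantee for fixed weights depends on the spectral gap, and vertex bottlenecks make it polynomial in the graph size even after the weights are optimized. We show that this dependence can be removed. Every connected graph with $n$ vertices and diameter $D$ has a symmetric walk, with self-loops, and a polynomial of degree $O(D\log^{17}n\,\log(1/\varepsilon))$ that together average to error $\varepsilon$. At fixed error, a reversible walk achieves degree $O(D\log n)$. The same degrees suffice without self-loops if the graph has a perfect matching. In these settings, no schedule of changing weights saves more than a polylogarithmic factor. The construction confines the spectrum to one band and $O(\log\log n)$ narrow clusters. We also identify its limits. Without self-loops, fixed weights reach arbitrarily small error exactly when a fractional perfect matching exists, and adaptation can then reduce $\Omega(n)$ hops to four. Weights chosen from cycle-based curvature profiles can need $\Omega(n^{1/5})$ hops on graphs where fixed weights chosen by pair refinement need polylogarithmically many.

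## 1 INTRODUCTION

Graph neural networks often combine learned edge weights with a signed polynomial in the weighted walk. The RicciMP layer of Anonymous (2026) derives positive weights, called *conductances*, from a *curvature profile* consisting of an edge's Forman curvature and cycle counts. Its conductances are either static or updated across layers. In the reported experiments, static conductances account for much of the benefit of learning weights.

That paper's exact example suggests a related theoretical question. On two matched rook graphs, a unit walk $P_1$ followed by a reweighted walk $P_2$ lowers the two-hop nuisance gain from $1/5$ to $3/23$. Changing walks is not essential there. The eigenvalues listed in that paper show that the static filter $(169P_2^2-17I)/104$ preserves the signal and has gain $1/13$. **On an arbitrary graph, can one well-chosen conductance compete with every sequence of conductances?**

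Known bounds suggest that it cannot. Changing weights can gather a signal along a tree and distribute its mean in $2D$ hops. A fixed symmetric walk has spectral gap $O(1/n)$ whenever one vertex separates two large parts of the graph, so Chebyshev acceleration needs $\Omega(\sqrt n)$ hops. A polynomial, however, only has to be small at the eigenvalues. We choose conductances that place all eigenvalues where they are cheap to cancel.

**Main contributions.**

- **Static weights nearly reach the diameter.** On every connected graph, one walk and one polynomial average in $D\,\mathrm{polylog}(n)\log(1/\varepsilon)$ hops. Graph by graph, this is within a polylogarithmic factor of every linear filter.
- **Where adaptation helps.** For walks without self-loops, we characterize the graphs that admit arbitrarily accurate static filters. We then give an unbounded separation from filters that change their weights.
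- **Which labels find the weights.** Edge betweenness gives a permutation-equivariant construction with $D^2\,\mathrm{polylog}(n)$ hops at fixed accuracy. No fixed curvature-profile order has such a guarantee, even with adaptation.

### 1.1 RELATED WORK

**Optimizing a fixed walk.** Boyd et al. (2004) maximize the spectral gap over symmetric walks. The optimum is at most a constant times the vertex conductance (Roch, 2005). Olesker-Taylor & Zanetti (2021) bypass this barrier with a weighted spanning tree, obtaining gap $\Omega(\varepsilon/D^2)$ when the stationary distribution may move by $\varepsilon$ in total variation. We use their subtree-size weights as a building block. Their relaxation does not control Euclidean gain, for which the barrier persists (Proposition 6).

**Polynomial filters.** Polynomial acceleration of a given walk is well established (Kokiopoulou & Frossard, 2009; Scaman et al., 2017). The closest work is that of Apers & Sarlette (2015), who numerically choose weights that cluster the spectrum for quadratic filters. They ask how the diameter constrains optimized averaging, and whether polynomials can match exact time-varying schemes. Hendrickx et al. (2014) review the $2D$-hop time-varying scheme and obtain exact $D$-hop static filters on paths and distance-regular graphs. To our knowledge, no static bound of the form $\mathrm{poly}(D,\log n)$ was known for general graphs.

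**Techniques.** Products of polynomials adapted to separate spectral clusters appear in Axelsson & Lindskog (1986) and Kelner et al. (2022). We also use path estimates (Diaconis & Stroock, 1991), weak coupling of subsystems (Simon & Ando, 1961), and a doubly exponential size recursion in the spirit of van Emde Boas (1975). The new ingredient is a decomposition that creates few enough clusters on every graph.

## 2 WARM-UP: TWO SPECTRAL BANDS

**From conductances to filters.** Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and diameter $D$, and $0<\varepsilon\le1/2$. Symmetric positive edge conductances define the walk

$$P_c(u,v)=\frac{c_{uv}}{\sum_z c_{uz}}.$$

We call the walk *lazy* if loop conductances $c_{vv}\ge0$ are also allowed. Let $\Pi=\mathbf 1\mathbf 1^\top/n$. A *filter* is a matrix $T$ with $T\mathbf 1=\mathbf 1$, and its *gain* is

$$g(T)=\|T|_{\mathbf 1^\perp}\|_{2\to2}=\|T-\Pi\|_{2\to2}.$$

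We compare the least $K$ at which each of four families contains a filter of gain at most $\varepsilon$.

| Hop count | Filter family |
|---|---|
| $K_{\rm st}(\varepsilon)$ | $p(P_c)$ with $\deg p\le K$, for one walk without loops |
| $K_{\rm lazy}(\varepsilon)$ | $p(P_c)$ with $\deg p\le K$, for one lazy walk |
| $K_R(\varepsilon)$ | linear combinations of products of at most $K$ order-$R$ profile walks |
| $K_{\rm loc}(\varepsilon)$ | all matrices with $T_{uv}=0$ whenever $\operatorname{dist}(u,v)>K$ |

The order-$R$ profile of an edge is $(4-d_u-d_v,C_3,\dots,C_R)$, where $d_u,d_v$ are its endpoint degrees and $C_r$ counts the $r$-cycles through it. In a *profile walk*, each conductance depends only on this vector and on the endpoints' stable colors under profile-labeled color refinement. Loops that depend on the vertex color are allowed. The last family contains the other three, as well as every signal-independent schedule of weights.

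**From one community to two.** Take two copies of $G$, match corresponding vertices, and let $s$ equal $\pm1$ on the two copies. Give each matching edge a conductance proportional to the weighted degree of its endpoints, so that the walk $P$ changes copies with constant probability $\theta$. Then $p(P)/p(1-2\theta)$ preserves $s$ exactly. Its gain on within-community fluctuations tends to $g(p(P_c))$ as $\theta\to0$. Our upper bounds therefore apply to the filtering problem of Anonymous (2026), with $G$ in place of the rook graph.

**Making bottlenecks fast.** Weight each edge by its betweenness, the share of shortest paths that use it. Only a few vertices carry heavy traffic, and we choose the loops so that the walk leaves these vertices quickly. The nontrivial spectrum then lies in two intervals. They may be far apart, but each has a small ratio between its endpoints.

**Proposition 1 (Equivariant static filtering).** *There is a lazy walk whose edge conductances are proportional to betweenness and which admits a polynomial filter of gain at most $\varepsilon$ and degree $O(\varepsilon^{-1}D^2\log^2(n/\varepsilon))$. Its conductances are determined by $\varepsilon$ and the stable colors of the two-dimensional folklore Weisfeiler–Leman test (2-FWL).*

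Appendix B gives the proof. Reaching linear dependence on $D$ and logarithmic dependence on $1/\varepsilon$ takes finer control of the spectrum.

## 3 A MULTISCALE CONDUCTANCE

**Theorem 2 (Near-diameter static filtering).** *For every connected graph,*

$$K_{\rm lazy}(\varepsilon)=O\Big(D\cdot\min\big\{\varepsilon^{-1}\log(n/\varepsilon),\ \log^{17}n\,\log(1/\varepsilon)\big\}\Big).$$

*The second bound is attained by a symmetric walk and a polynomial that depends only on $n,D,\varepsilon$. If $G$ has a perfect matching, the displayed bound also holds for $K_{\rm st}(\varepsilon)$.*

The implied constants are absolute, and we have not optimized the exponent 17. Appendices C and D prove the theorem. The second bound rests on the following steps.

**A star has two nonzero eigenvalues.** Split a spanning tree into a connected center and the subtrees hanging from it. Join each subtree to the center with weight proportional to its size. If these links are weak, each piece behaves like one vertex. Up to a common factor, the resulting star has only two nonzero eigenvalues: $1$, and the ratio of the total size to the center's size.

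**Stars at one level can share their eigenvalues.** We enlarge each center until this ratio is almost exactly a prescribed number. We then split the center and the subtrees again. The sizes shrink quickly enough to reach $O(D)$ after $O(\log\log n)$ levels. Each level contributes two narrow clusters, however many stars it contains.

**Each cluster costs a constant factor.** Canceling a slow cluster amplifies the faster ones. The clusters are narrow enough that the logarithm of this amplification grows only by a constant factor per cluster, and so remains polylogarithmic in $n$. A Chebyshev polynomial removes it on the final pieces at a further cost factor of $O(D)$.

**Matched pairs replace loops.** A walk can wait by moving back and forth along a heavily weighted edge. One extra polynomial factor removes the oscillation.

Every filter of gain at most $1/2$ needs $\Omega(D/\log n)$ hops (Appendix E.1). This gives a comparison on each individual graph.

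**Corollary 3 (Adaptation saves at most a polylogarithmic factor).** *We have $K_{\rm lazy}(\varepsilon)=O(\log^{18}n\,\log(1/\varepsilon))\,K_{\rm loc}(\varepsilon)$. For fixed $\varepsilon$, the factor is $O(\log^2n)$. Both statements hold for $K_{\rm st}$ on graphs with a perfect matching.*

## 4 WHAT FIXED WEIGHTS REQUIRE

**Balanced degrees.** Without loops, an accurate static filter needs edge weights whose sums at all vertices are nearly equal. A *fractional perfect matching* is a nonnegative edge weighting whose sum at every vertex is one. Every connected regular graph has one.

**Theorem 4 (Static filtering without loops).**

1. *$K_{\rm st}(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $G$ has a fractional perfect matching. In that case, $K_{\rm st}(\varepsilon)=O(\varepsilon^{-7}D\log^{17}n)$.*
2. *There is an absolute constant $c>0$ such that, for every odd $n\ge7$, some graph of diameter two with a fractional perfect matching has $K_{\rm st}(cn^{-3})>(n-2)/100$. On this graph, $K_2(\varepsilon)\le4$ for every $\varepsilon>0$, using walks without loops.*

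Polynomial dependence on $1/\varepsilon$ is thus necessary in part 1. In part 2, the changing weights depend on Forman curvature alone.

**Labels that locate bottlenecks.** Anonymous (2026) shows that 2-FWL detects connectivity information that profile refinement misses. For filtering, the two kinds of labels differ sharply even on connected graphs.

**Theorem 5 (Profiles do not select fast weights).** *For every $R\ge2$, there are infinitely many connected 6-regular bipartite graphs with*

$$K_R(1/2)=\Omega(n^{1/5}),\qquad K_{\rm st}(1/2)=O(\log^3n).$$

*On these graphs, the 2-FWL weights of Proposition 1 reach gain $1/2$ in $O(\log^6n)$ hops.*

**Large responses between clusters.** Our polynomials are large away from the spectrum, and this cannot be avoided.

**Proposition 6 (Bounded responses are slow).** *Suppose that deleting one vertex leaves two sets of at least $n/3$ vertices each, with no edges between them. If a lazy static filter $p(P_c)$ has gain at most $1/4$, then*

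$$(\deg p)^2\max_{[-1,1]}|p|=\Omega(\sqrt n).$$

*For symmetric walks, the right side improves to $\Omega(n)$.*

On such graphs, powers and Chebyshev accelerations of any reversible walk therefore need polynomially many hops, even when the diameter is constant.

**Scope of the theory.** These results concern linear filters with unrestricted real coefficients. Our conductances span wide ranges, so the guarantees do not cover RicciMP's clipped variants. The spanning-tree construction is not equivariant. We make no claim about signal-dependent weights, robustness to graph perturbations, or whether training finds these filters.

## 5 DISCUSSION

Bottlenecks limit how quickly a fixed walk mixes, but a signed polynomial in a well-chosen walk can still average in nearly diameter many hops. When loops or a perfect matching are available, changing weights improves this hop count by at most a polylogarithmic factor. The larger gaps we find come from degree constraints, insufficient labels, and bounds on the filter response.

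We leave open whether $O(D)$ static hops suffice at fixed accuracy, and whether equivariant weights achieve linear dependence on $D$. Our upper bounds also leave exact static averaging unresolved.

## A SPECTRAL TOOLS

For vertex masses $m_v>0$ and edge weights $w_{uv}\ge0$, define

$$(Lf)_v=\frac1{m_v}\sum_u w_{uv}(f_v-f_u),\qquad \mathcal E(f)=\sum_{uv\in E}w_{uv}(f_u-f_v)^2.$$

This Laplacian is self-adjoint for $\langle f,f'\rangle_m=\sum_v m_vf_vf'_v$ and has quadratic form $\mathcal E$. We list its eigenvalues as $\lambda_1\le\lambda_2\le\cdots$. In the corresponding operator norm,

$$\|L\|\le2\max_v\frac1{m_v}\sum_u w_{uv}.\tag{1}$$

For $a>\|L\|$, the matrix $I-L/a$ is the lazy walk with edge conductances $w$ and loops $am_v-\sum_uw_{uv}>0$. Thus $\varphi(L)$ is a lazy static filter for every polynomial with $\varphi(0)=1$. Some constructions below leave edges with zero weight. Their gain bounds have slack, so by continuity we may give those edges small positive weights.

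**Lemma 7 (Gain and spectrum).** *Let $T$ be a filter that is self-adjoint for masses $m$, and put $\pi=m/\sum_vm_v$. Let $\xi$ be its norm on the $m$-orthogonal complement of $\mathbf 1$. Then*

$$\xi\le g(T)\le\xi\sqrt{\frac{\max m}{\min m}}+\frac{\operatorname{sd}(m)}{\operatorname{mean}(m)},\qquad \|\pi-\mathbf 1/n\|_2\le g(T)\|\pi\|_2,$$

*where the mean and standard deviation are over a uniform vertex.*

*Proof.* Since $T\Pi=\Pi$, we have $(I-\Pi)T=(I-\Pi)T(I-\Pi)$. Applying this to a nonconstant eigenvector gives $\xi\le g(T)$. Next, $T-\mathbf 1\pi^\top$ has $m$-norm $\xi$, and $\|\mathbf 1\pi^\top-\Pi\|_2=\sqrt n\|\pi-\mathbf 1/n\|_2=\operatorname{sd}(m)/\operatorname{mean}(m)$. Comparing the two norms gives the upper bound. The last claim follows from $\pi^\top(T-\Pi)=\pi^\top-\mathbf 1^\top/n$. □

We use the parameters

$$\alpha=\varepsilon^2/64,\qquad \xi=\varepsilon/(4\sqrt n)\tag{2}$$

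twice. Suppose that all masses lie in $[1/n,1]$ and all but an $\alpha$ fraction equal one. Then $\operatorname{sd}(m)\le\sqrt\alpha$ and $\operatorname{mean}(m)\ge1/2$, so a spectral bound of $\xi$ gives gain at most $\varepsilon/2$.

**Chebyshev polynomials.** For $0<a<b$ and $0<\xi\le1/2$, the shifted and normalized Chebyshev polynomial gives a polynomial $\chi$ with all roots in $[a,b]$ and

$$\chi(0)=1,\quad |\chi|\le\xi\text{ on }[a,b],\quad|\chi|\le1\text{ on }[0,b],\quad\deg\chi=O\big(\sqrt{b/a}\,\log(1/\xi)\big).\tag{3}$$

**Lemma 8 (Trees and stars).**

1. *Suppose that a rooted tree has depth at most $h$, and each edge has weight at least $h$ times the mass below it. Then all nonzero Laplacian eigenvalues are at least one.*
2. *In a star of total mass $s$ and center mass $m_0$, give each edge the mass of its leaf as its weight. Then every nonzero eigenvalue is $1$ or $s/m_0$.*

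*Proof.* Let $o$ be the root. Cauchy–Schwarz along root paths gives $\sum_vm_v(f_v-f_o)^2\le\mathcal E(f)$, and the left side is at least $\|f\|_m^2$ when $f\perp_m\mathbf 1$. In the star, functions that vanish at the center and have weighted mean zero have eigenvalue one. The remaining nonconstant eigenfunction equals $1$ on the leaves and $1-s/m_0$ at the center. □

**Lemma 9 (Weak coupling).** *Let $A,B$ be positive semidefinite, and suppose that the nonzero eigenvalues of $A$ are at least $a\ge2\|B\|$. Let $\theta_1\le\dots\le\theta_z$ be the eigenvalues of the compression of $B$ to $\ker A$. Then*

$$\theta_i-2\|B\|^2/a\le\lambda_i(A+B)\le\theta_i\quad(i\le z),\qquad\lambda_i(A+B)\ge a\quad(i>z).$$

*Proof.* The upper bound and the last claim follow from the min–max principle. Write $f=y+y'$ with $y\in\ker A$ and $y'\perp\ker A$. Then

$$\begin{aligned}\langle f,(A+B)f\rangle&\ge\langle y,By\rangle-2\|B\|\|y\|\|y'\|+a\|y'\|^2\\&\ge\langle y,By\rangle-\frac{2\|B\|^2}{a}\|y\|^2+\frac a2\|y'\|^2.\end{aligned}$$

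The last form is block diagonal. Because $\theta_z\le a/2$, its $z$ smallest eigenvalues are $\theta_i-2\|B\|^2/a$. □

## B PROOF FOR THE WARM-UP

*Proof of Proposition 1.* We define the weights, locate the two bands, and construct the polynomial.

**Weights.** Choose independent uniform vertices $s,t$ and a uniform shortest path $\gamma$ between them. Put $w_e=n\Pr(e\in\gamma)$ and $\beta_v=n\Pr(v\in\gamma)$. Counting path edges at $v$ gives $\beta_v=1+\frac12\sum_uw_{uv}$. Also $\beta_v\le n$ and $\sum_v\beta_v\le2Dn$. With $\bar f$ the uniform mean, Cauchy–Schwarz along $\gamma$ gives

$$\sum_v(f_v-\bar f)^2=\frac n2\,\mathbb E(f_s-f_t)^2\le\frac D2\mathcal E(f),\tag{4}$$

$$\sum_v\beta_vf_v^2=n\,\mathbb E\sum_{v\in\gamma}f_v^2\le4D\sum_vf_v^2+4D^2\mathcal E(f).\tag{5}$$

For (5), we used $f_v^2\le2f_s^2+2(f_v-f_s)^2$ at each of at most $2D$ path vertices.

Take $\alpha,\xi$ from (2), and let $\tau=2D/\alpha$ and $H=\{v:\beta_v>\tau\}$. Then $|H|\le\alpha n$. Set $m_v=\beta_v/n$ on $H$ and $m_v=1$ elsewhere.

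**Two bands.** Since $m\le1$, Eq. (4) gives $\lambda_2\ge2/D$. If $f$ vanishes on $H$, then $\mathcal E(f)\le4\sum_v\beta_vf_v^2\le4\tau\|f\|_m^2$. Hence $\lambda_{n-|H|}\le4\tau$.

If $f$ is supported on $H$, then $n\bar f^2\le\frac12\sum_vf_v^2$, so (4) gives $\sum_vf_v^2\le D\mathcal E(f)$. Eq. (5) now gives $\|f\|_m^2\le8D^2\mathcal E(f)/n$. The largest $|H|$ eigenvalues are therefore at least $n/(8D^2)$. When $H$ is nonempty, $\tau<n$ and $\|L\|\le4n$. The nonzero spectrum thus lies in

$$[2/D,\,4\tau]\ \cup\ [n/(8D^2),\,4n],$$

and the second interval is unnecessary when $H$ is empty.

**The polynomial.** Apply (3) to the first interval with error $\xi$. The result $\chi_1$ has degree $k=O(\varepsilon^{-1}D\log(n/\varepsilon))$, and it suffices if $H$ is empty. Otherwise, its roots are at least $2/D$, so $|\chi_1|\le(2nD)^k$ on $[0,4n]$. Apply (3) to the second interval with error $\xi(2nD)^{-k}$, obtaining $\chi_2$ of degree $O(Dk\log n)$. Then $|\chi_1\chi_2|\le\xi$ on both intervals, and Lemma 7 gives gain at most $\varepsilon/2$.

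**Pair colors.** Matrices that are constant on stable 2-FWL color classes include the identity and adjacency matrices. They are closed under products and entrywise operations. They therefore include $S_i$, which counts shortest paths on pairs at distance $i$ and is zero elsewhere, and its entrywise reciprocal $Q_i$ on those pairs. For every edge,

$$w_{uv}=\frac2n\sum_{i,j\ge0}(S_iQ_{i+j+1}S_j)_{uv}.$$

The colors thus determine $w$, and with it $\beta$, the masses, and the loops. □

## C PROOFS FOR THE MULTISCALE CONSTRUCTION

### C.1 PRESCRIBED MASSES

**Theorem 10 (Weighted trees).** *Let $h,\mu\ge1$, $M\ge2$, and $0<\xi\le1/2$. There is a polynomial $\varphi$ with $\varphi(0)=1$ and degree $O(\mu h\log^{17}M\log(1/\xi))$ that has the following property. Every rooted tree of depth at most $h$, with masses in $[1,\mu]$ and total mass at most $M$, has positive edge weights for which $|\varphi|\le\xi$ at every nonzero Laplacian eigenvalue.*

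*Proof.* It suffices to treat $\xi=1/2$ and then take a power of the polynomial.

**Size parameters.** Put $W=\mu^2(h+1)$, and for $j\ge1$ define

$$b_j=2^{1+6(3/2)^{j-1}},\qquad N_{j-1}=b_j^2W.$$

Then $N_0=2^{14}W$ and $N_j=b_j^3W/2\le N_{j-1}^{3/2}$. Let $J\ge0$ be least with $N_J\ge M$. If $J\ge1$, then $N_{J-1}<M$, which gives

$$(3/2)^J\le\log_2M,\qquad \ln N_J\le\tfrac32\ln M.\tag{6}$$

**Splitting with a prescribed ratio.** We construct partitions $\mathcal P_J,\dots,\mathcal P_0$ into subtrees, where each part of $\mathcal P_j$ has mass at most $N_j$. The partition $\mathcal P_J$ has one part. Each part is rooted at its highest vertex.

Let $S\in\mathcal P_j$ have mass $s$, where $j\ge1$. If $s\le N_{j-1}$, keep $S$ in $\mathcal P_{j-1}$. Otherwise, let $B_0$ contain the vertices whose descendant subtree in $S$ has mass greater than $b_jW$. This set contains the root and is closed under taking ancestors. Its leaves have disjoint descendant subtrees, so there are fewer than $s/(b_jW)$ of them. Each root path has mass at most $W$, and hence $m(B_0)<s/b_j$.

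Add adjacent vertices of $S$ one at a time until the mass first reaches $s/b_j$. The resulting subtree $B$ satisfies

$$s/b_j\le m(B)\le s/b_j+\mu\le N_{j-1}.$$

Each component of $S\setminus B$ has mass at most $b_jW\le N_{j-1}$ and is joined to $B$ by one edge. Put $B$ and these components in $\mathcal P_{j-1}$. The ratio $r_S=s/m(B)$ satisfies

$$0\le1-\frac{r_S}{b_j}\le\frac{\mu b_j}{s}\le\frac{\mu}{b_jW}\le N_{j-1}^{-1/2}\le N_j^{-1/3}.\tag{7}$$

**Weights.** Inside each part of $\mathcal P_0$, give an edge $h$ times the mass below it in that part. Let $L_0$ be the Laplacian of these weights. By Lemma 8 and (1), its nonzero eigenvalues lie in $[1,4hN_0]$. Put $\Lambda=5hN_0$, so that $\Lambda\le N_0^2$ and $\sqrt\Lambda=O(\mu h)$. If $J=0$, Eq. (3) finishes the proof.

For $j\ge1$, weight each edge cut at level $j$ by the mass of the component that it joins to the center. The Laplacian $L_j$ of these edges has norm at most $2N_j$. Let $V_j$ be the space of functions constant on the parts of $\mathcal P_j$, and let $z_j=\dim V_j$. The compression of $L_j$ to $V_{j-1}$ is a direct sum of the stars in Lemma 8 and zero blocks. Its kernel is $V_j$, and each other eigenvalue is $1$ or some $r_S\ge1$. Define

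$$\delta_0=1,\qquad\delta_j=\delta_{j-1}N_j^{-3},\qquad A_j=\sum_{i\le j}\delta_iL_i,\qquad L=A_J.$$

Every tree edge has positive weight in $L$, and $\ker A_j=V_j$.

**Locating the spectrum.** We show inductively that the nonzero eigenvalues of $A_j$ are at least $\delta_j/2$. This holds for $j=0$. For $j\ge1$, apply Lemma 9 to $A_{j-1}$ and $\delta_jL_j$ with $a=\delta_{j-1}/2$. Its error term is at most

$$\frac{2(2\delta_jN_j)^2}{\delta_{j-1}/2}=\frac{16\delta_j}{N_j}.$$

For $z_j<i\le z_{j-1}$, the number $\lambda_i(A_j)/\delta_j$ is therefore within $16/N_j$ of $1$ or of some $r_S$. This proves the induction step.

The remaining levels move each eigenvalue upward by at most

$$\|L-A_j\|\le\sum_{i>j}2\delta_{i-1}N_i^{-2}\le\delta_j/N_j.$$

Since $N_j\ge2^{14}$, we have $N_j^{-1/3}+17/N_j\le N_j^{-1/4}$. By (7), every nonzero eigenvalue $x$ of $L$ thus either lies in $[1,\Lambda]$ or satisfies, for some $1\le j\le J$,

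$$|1-x/\delta_j|\le N_j^{-1/4}\quad\text{or}\quad|1-x/(b_j\delta_j)|\le N_j^{-1/4}.\tag{8}$$

**Canceling the clusters.** List the cluster centers in increasing order,

$$(x_1,\dots,x_{2J})=(\delta_J,\,b_J\delta_J,\,\dots,\,\delta_1,\,b_1\delta_1),$$

and put $x_{2J+1}=\Lambda$. Set $u_i=\ln N_j$ when $x_i$ belongs to level $j$. The $u_i$ are nonincreasing. The ratio $x_{i+1}/x_i$ equals $b_j$, $N_j^3/b_j$, or $\Lambda N_1^3/b_1$, so $2x_{i+1}/x_i\le e^{5u_i}$ in every case. Therefore $2x_i/x_l\le e^{5(i-l)u_l}$ for $l<i$. Define

$$k_i=\lceil25^iu_1/u_i\rceil,\qquad\psi(x)=\prod_{i=1}^{2J}(1-x/x_i)^{k_i}.$$

Then $25^iu_1\le k_iu_i\le1.04\cdot25^iu_1$. For $i\le2J+1$ and $0\le x\le2x_i$, each factor with $l<i$ satisfies $|1-x/x_l|\le2x_i/x_l$. Using $\sum_{t\ge1}t\,25^{-t}=25/576$, we obtain

$$\prod_{l<i}|1-x/x_l|^{k_l}\le\exp\Big(5\sum_{l<i}(i-l)k_lu_l\Big)\le\exp(0.23\cdot25^iu_1).\tag{9}$$

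Suppose that $x$ is in cluster $i$. By (8), the $i$th factor of $\psi$ has modulus at most $\exp(-0.25\cdot25^iu_1)$. The later factors have modulus at most one. Hence

$$|\psi(x)|\le\exp(-0.02\cdot25^iu_1)\le1/2.$$

**The final band.** Since $25^2<(3/2)^{16}$, Eq. (6) gives $25^{2J}u_1=O(\log^{17}M)$. Thus $\deg\psi=O(\log^{17}M)$, and (9) with $i=2J+1$ bounds $|\psi|$ on $[0,\Lambda]$ by a number $Z=\exp(O(\log^{17}M))$. Take $\chi$ from (3) for $[1,\Lambda]$ with error $1/(2Z)$. All clusters lie in $[0,\Lambda]$, where $|\chi|\le1$. The product $\varphi=\psi\chi$ therefore has modulus at most $1/2$ on the nonzero spectrum, and its degree is $O(\mu h\log^{17}M)$. It depends only on $h,\mu,M$. □

### C.2 ONE LOGARITHM AT FIXED ACCURACY

A single level suffices if we may reduce a few masses.

**Lemma 11.** *Consider a rooted tree with $N\ge2$ vertices and depth at most $h$, and let $0<\alpha,\xi\le1/2$. There are positive edge weights and masses in $[1/N,1]$, all but $\alpha N$ of them equal to one, with the following property. Some polynomial $\varphi$ with $\varphi(0)=1$ and degree $O(h\alpha^{-1/2}\log(N/\xi))$ satisfies $|\varphi|\le\xi$ on the nonzero spectrum.*

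*Proof.* Let $s_v$ count the descendants of $v$, including $v$, and put $t=(h+1)/\alpha$. If $N\le t$, use unit masses and weight $hs_v$ on the edge above $v$. The nonzero spectrum lies in $[1,4ht]$, and (3) applies.

Otherwise, let $B=\{v:s_v>t\}$. Counting leaves as before gives $|B|\le\alpha N$. Use the preceding masses and weights in each component of the complement of $B$. On $B$, set $m_v=s_v/N$ and give the edge above $v$ weight $h(h+1)s_v/N$. The mass of $B$ below that edge is at most $(h+1)s_v/N$. By Lemma 8 and (1), the resulting Laplacian $L_0$ again has nonzero spectrum in $[1,4ht]$.

Let $L_1$ join each component to $B$ with weight equal to the component's mass. Then $\|L_1\|\le2N^2$. Each nonzero eigenvalue of its compression to $\ker L_0$ is $1$ or $r=m(V)/m(B)$. Here $1\le r\le N$, because the root has mass one.

Put $\delta=\xi/(16N^5)$ and $L=L_0+\delta L_1$. By Lemma 9, each nonzero eigenvalue $x$ either lies in $[1,5ht]$ or has $x/\delta\in[\theta-\xi/(2N),\theta]$ for some $\theta\in\{1,r\}$. The quadratic $(1-x/\delta)(1-x/(r\delta))$ has modulus at most $\xi$ in the second case, and at most $(5ht/\delta)^2$ in the first. Multiply it by the polynomial (3) for $[1,5ht]$ with error $\xi(5ht/\delta)^{-2}$. The degree bound follows from $h\le t<N$. □

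*Proof of Theorem 2 for lazy walks.* Take a breadth-first spanning tree, whose depth is at most $D$. Lemmas 11 and 7 with the parameters (2) give the first bound. For the second, apply Theorem 10 with $h=D$, $\mu=1$, $M=n$, and $\xi=\varepsilon/2$. The masses are all one, so the walk $I-L/(2\Lambda)$ is symmetric. □

## D REMOVING SELF-LOOPS

Partition $V$ into blocks of at least two vertices. Let $c^0$ be nonnegative weights that are supported inside the blocks and connect each block. Let $m_v$ be their weighted degrees and $P_0$ their walk. Write $\Pi_0$ for the $m$-orthogonal projection onto functions constant on blocks. Choose a polynomial $q$ with $q(1)=1$ that vanishes at all other eigenvalues of $P_0$, so that $q(P_0)=\Pi_0$.

Contracting the blocks gives a graph of diameter at most $D$. Give each contracted vertex the total mass of its block.

**Lemma 12 (Simulating the contracted graph).** *Let $\bar L$ be a Laplacian on the contracted graph with these masses, and let $\varphi(0)=1$. Then $\varphi(\bar L)\Pi_0$ is a limit of static filters without loops, each of degree at most $\deg q+(2\deg q+1)\deg\varphi$.*

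*Proof.* Place each weight of $\bar L$ on one corresponding edge of $G$. Call these weights $w$, and let $L_w$ be their Laplacian for masses $m$. Let $P_\eta$ be the walk of $c^0+\eta w$, and let $\Delta$ be diagonal with entries $m_v^{-1}\sum_uw_{uv}$. Then

$$\begin{aligned}I-P_\eta&=(I+\eta\Delta)^{-1}(I-P_0+\eta L_w)\\&=I-P_0+\eta\big(L_w-\Delta(I-P_0)\big)+O(\eta^2).\end{aligned}$$

Also $q(P_\eta)=\Pi_0+O(\eta)$, and $\Pi_0$ annihilates $I-P_0$ on both sides. Consequently, as $\eta\to0$,

$$\eta^{-1}q(P_\eta)(I-P_\eta)q(P_\eta)\longrightarrow\Pi_0L_w\Pi_0=\bar L\Pi_0.$$

The polynomial $p_\eta(x)=q(x)\,\varphi\big((1-x)q(x)^2/\eta\big)$ therefore satisfies $p_\eta(1)=1$ and $p_\eta(P_\eta)\to\varphi(\bar L)\Pi_0$. □

The limit is self-adjoint for $m$. Its eigenvalues orthogonal to $\mathbf 1$ are zero or values of $\varphi$ at nonzero eigenvalues of $\bar L$, so Lemma 7 bounds its gain. If there is only one block, we take $\varphi=1$.

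*Proof of Theorem 2 without loops.* Use the edges of a perfect matching as blocks, with $q(x)=(1+x)/2$. Apply Theorem 10 or Lemma 11 to a breadth-first tree of the contracted graph, with the same parameters as before. To realize a block mass $\bar m$, give the matching edge conductance $\bar m/2$. This preserves both mass ratios in Lemma 7, so the limit in Lemma 12 has gain at most $\varepsilon/2$. A sufficiently small $\eta$ gives gain below $\varepsilon$ and degree at most $3\deg\varphi+1$. □

*Proof of Theorem 4, part 1.* Suppose that static filters attain gains tending to zero. Normalize their conductances so that the weighted degrees sum to $n$. By Lemma 7, every weighted degree tends to one. Any limit point of the conductances is a fractional perfect matching.

Conversely, a graph with a fractional perfect matching has a spanning subgraph whose components are edges and odd cycles (Scheinerman & Ullman, 1997, Chapter 2). Put $\ell=\lceil64/\varepsilon^2\rceil$. Split every such cycle longer than $\ell$ into one three-vertex path and disjoint edges. Use the resulting components as blocks, with conductance $1/2$ on cycles and $1$ elsewhere.

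All weighted degrees equal one, except at no more than $n/\ell$ vertices, where they equal two. Hence $\operatorname{sd}(m)/\operatorname{mean}(m)\le\varepsilon/8$. There are at most $\ell$ block types, each with at most $\ell$ eigenvalues, so we may take $\deg q\le\ell^2$. Apply Theorem 10 to a breadth-first tree of the contracted graph with $\mu=\ell$, $M=2n$, and $\xi=\varepsilon/4$. Lemmas 7 and 12 give gain below $\varepsilon$ and degree

$$O\big(\ell^3D\log^{17}n\,\log(1/\varepsilon)\big)=O(\varepsilon^{-7}D\log^{17}n).\qquad\square$$

## E PROOFS OF THE LOWER BOUNDS

### E.1 EVERY FILTER NEEDS NEARLY DIAMETER MANY HOPS

*Proof of Corollary 3.* Let $T$ be supported on pairs at distance at most $K$, with gain at most $1/2$. Put $t=\lceil\frac12\log_2n\rceil$. Since $(I-\Pi)T^t=((I-\Pi)T(I-\Pi))^t$, any two rows of $T^t$ differ by at most $\sqrt{2/n}$ in Euclidean norm.

If two vertices were more than $2tK$ apart, their rows would have disjoint supports, of sizes $a,b$ with $a+b\le n$. Each row sums to one, so their squared distance would be at least $1/a+1/b\ge4/n$. Thus $D\le2tK\le(\log_2n+2)K$. Substitute this in Theorem 2. □

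### E.2 SPECTRA THAT FORCE HIGH DEGREE

**Lemma 13.** *Let $\ell\ge3$ be odd. Suppose that $P_c$ has an eigenvalue within $2/\ell^2$ of $\cos(2\pi j/\ell)$ for each $1\le j\le(\ell-1)/2$. Then every filter $p(P_c)$ of gain at most $1/2$ has degree greater than $\ell/100$.*

*Proof.* Write these eigenvalues as $\cos\theta_j$ with $\theta_j\in[0,\pi]$. On this interval, $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$. Hence $|\theta_j-2\pi j/\ell|\le\pi/\ell$, and in particular $\theta_j>0$.

Put $F(\theta)=p(\cos\theta)$ and $Z=\max|F|$. We have $F(0)=1$, and $|F(\theta_j)|\le1/2$ by Lemma 7. Every point of $[0,\pi]$ is within $2\pi/\ell$ of zero or of some $\theta_j$. If $\deg p\le\ell/100$, Bernstein's inequality gives $|F'|\le\ell Z/100$. It follows that $Z\le1+2\pi Z/100$, so $Z<1.1$. But then $1/2\le|F(0)-F(\theta_1)|\le3\pi Z/100<0.11$, a contradiction. □

*Proof of Theorem 4, part 2.* Take a cycle of odd length $\ell=n-2$, a hub adjacent to all its vertices, and a leaf attached to the hub. The diameter is two. Weights $1/2$ on the cycle and $1$ on the leaf edge form a fractional perfect matching, whose matrix we call $C_0$.

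**Static weights.** Suppose that a static filter has gain at most $\varepsilon=cn^{-3}$. Normalize its weighted degrees $m$ to sum to $n$. Lemma 7 gives $\|m-\mathbf 1\|_2\le\varepsilon\|m\|_2$, and hence $\|m-\mathbf 1\|_1\le\zeta:=2\varepsilon n$.

The spoke conductances sum to $m_{\rm hub}-m_{\rm leaf}\le\zeta$. Consecutive cycle conductances therefore satisfy $c_i+c_{i+1}=1+e_i$ with $\sum_i|e_i|\le2\zeta$. Alternating sums around the odd cycle give $|c_i-1/2|\le\zeta$. The conductance matrix $C$ thus differs from $C_0$ by a symmetric matrix with absolute row sums at most $3\zeta$.

The walk is similar to $\operatorname{diag}(m)^{-1/2}C\operatorname{diag}(m)^{-1/2}$, which is within $O(\zeta)=O(cn^{-2})$ of $C_0$ in norm. The numbers $\cos(2\pi j/\ell)$ are eigenvalues of $C_0$. For a small absolute constant $c$, Weyl's inequality and Lemma 13 give degree greater than $\ell/100$.

**Changing weights.** Cycle edges, spokes, and the leaf edge have distinct Forman curvatures $-2$, $-\ell$, and $2-\ell$. Give these classes conductances $(\eta,1,1)$ or $(1,\eta,\eta^2)$, and let $S$ and $Q$ be the respective limiting walks as $\eta\to0$.

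Write a signal that is constant on the cycle as a triple of cycle, hub, and leaf values. Suppose that $f$ has hub value $y$ and mean $a$ on the other vertices. Then $Sf=(y,a,y)$ and $S^2f=(a,y,a)$. Also $Q(r,y,z)=(r,r,y)$, so $Q^2(r,y,z)=(r,r,r)$. Hence

$$Q^2\Big(\frac1nI+\frac{n-1}{n}S\Big)S=\Pi.$$

Small positive $\eta$ gives four-hop filters of arbitrarily small gain. □

*Proof of Theorem 5.* Lubotzky et al. (1988) give connected 6-regular bipartite graphs $X$ of arbitrarily large order $N$, with diameter $O(\log N)$ and girth tending to infinity. Choose a large one with girth greater than $R$. Let $\ell$ be the largest odd integer with $4\ell^4\le N$.

**A cover of small diameter.** Orient $X$ along an Euler tour, so that each vertex has three incoming and three outgoing edges. Let $G$ have vertex set $V(X)\times\mathbb Z_\ell$. Over an arc $x\to y$, join $(x,i)$ to $(y,\sigma_{xy}(i))$, where $\sigma_{xy}$ is a permutation.

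Take $\sigma_{xy}(i)=i+1$ except on two edges outside a breadth-first tree of $X$. Each of these edges closes a walk of length $O(\log N)$ through the root that otherwise uses tree edges. Choose their permutations so that the two walks act on the root fiber as $i\mapsto i+1$ and $i\mapsto2i$.

Every residue can be reached from zero in $O(\log\ell)$ such moves, and every vertex is within $O(\log N)$ of the root fiber. Thus $G$ is connected, with $n=N\ell=\Theta(\ell^5)$ and $D=O(\log^2n)$. As a cover of $X$, it is 6-regular and bipartite, with girth greater than $R$. It has a perfect matching, so Theorem 2 and Proposition 1 give the upper bounds.

**Profile filters.** All profiles and all stable vertex colors of $G$ agree. Every profile walk is therefore an affine combination of $I$ and the unit walk $P_1$. Every $K$-hop profile filter is then a polynomial in $P_1$ of degree at most $K$.

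Let $\omega=e^{2\pi\sqrt{-1}/\ell}$ and $f(x,i)=\omega^{ji}$. The identity $P_1f=\cos(2\pi j/\ell)f$ holds outside at most four fibers, and on those fibers the error has modulus at most two. The relative Euclidean error is at most $4/\sqrt N\le2/\ell^2$. Since $P_1$ is symmetric, it has an eigenvalue within that distance of $\cos(2\pi j/\ell)$. Lemma 13 gives $K_R(1/2)>\ell/100$. □

### E.3 THE SIZE OF THE RESPONSE

*Proof of Proposition 6.* Let $\pi$ be the stationary distribution. Lemma 7 gives $\|\pi\|_2\le4/(3\sqrt n)$ and $\|\pi-\mathbf 1/n\|_1\le1/3$. Each side of the separating vertex $v$ consequently has stationary mass at least $1/6$.

The indicator of one side has variance at least $5/36$. The stationary flow out of that side is at most $\pi_v\le4/(3\sqrt n)$. The spectral gap $\gamma$ is therefore at most $\frac{36}{5}\pi_v$, which is $O(n^{-1/2})$ in general and $O(1/n)$ for symmetric walks. We have $p(1)=1$, and $|p(1-\gamma)|\le1/4$ by Lemma 7. Markov's inequality for polynomials now gives

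$$\frac34\le\gamma\max_{[-1,1]}|p'|\le\gamma(\deg p)^2\max_{[-1,1]}|p|.\qquad\square$$
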